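# The Regret Exponents of Reinforcement Learning with Soft Temporal Logic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that cannot satisfy a linear temporal logic (LTL) task should violate it as little as possible. This paper determines the cost of learning to do so. The violation of a trajectory is its discounted or finite-horizon Hamming distance to the set of satisfying words. The agent follows one trajectory in an unknown Markov decision process whose size and diameter are bounded by fixed, sufficiently large constants. The diameter is measured modulo the period of the task automaton.

For every satisfiable formula and a known effective horizon $T$, the minimax regret is either bounded or equal to $T^\alpha$ up to a factor $O(\sqrt{\log T})$, where $\alpha$ is $1/2$ or one of $2/3,4/7,8/15,\dots$. A finite game on the automaton gives $\alpha$, and all these values occur. For an unknown horizon, undiscounted violation and automata of period one, we characterize the tasks that admit a regret exponent below 1. In that setting we also give a formula whose optimal exponent is $\sqrt3-1$.

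## I. INTRODUCTION

A robot's LTL task may be impossible to satisfy in an uncertain workspace. Cai, Xiao, Li and Kan [1] therefore treat the task as a soft constraint. Their agent may alter the labels that the task automaton reads, pays a discounted Hamming cost for doing so, and is trained by Q-learning. Formal guarantees for the resulting multi-objective problem are left to future work. A basic question is how much more violation a learning agent must incur than one that knows its environment.

The answer depends on the formula. A task may have several modes in which it can be carried out indefinitely, and may permit only certain sequences of them. An informed agent picks the best mode at once. A learner has to try the modes, and each trial either counts as a violation or uses up part of the permitted sequence. We show that this trade-off determines the regret exponent of every LTL task.

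**Related Works:** Least-violating planning with a known model is studied in [2], [3], and optimal repair of $\omega$-regular properties in [4]. Analyzing the distance to a regular language through chains of strongly connected components is a standard idea [5], [6], which we use in Section IV.

For hard constraints, Yang, Littman and Carbin [7] show that exactly the finitary formulas are PAC-learnable. Guarantees beyond that class need further information, such as a recurrence time [8] or a minimum transition probability [9], or use a discounted semantics [10]. The closest regret bounds are the $\tilde O(\sqrt T)$ bounds of Bourel et al. [11] for reward machines. They assume that the product with the automaton is communicating, which excludes irreversible progress through a task. Our single-mode learner adapts UCRL2 [12].

The numbers $2/3,4/7,\dots$, the grid of sample sizes and the elimination rule below come from batched bandits [13], [14] and bandits with switching constraints [15]. There, the limit on adaptation is part of the model. Here the actions are unconstrained and the limit arises from the formula. Regret $T^{2/3}$ also appears when a bandit learner is scored by its best single arm [16], which resembles our simplest task with two modes. We know of no earlier classification of soft temporal tasks by regret.

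**Contributions:** Under the size and diameter assumptions of Section II:

(i) We determine the minimax regret of every satisfiable LTL task with a known discount or horizon, up to a factor $O(\sqrt{\log T})$ (Theorem 1). No lower bound on transition probabilities is assumed.

(ii) We show that the exponent is computable and takes infinitely many values, already with one atomic proposition.

(iii) For an unknown horizon, undiscounted violation and period one, we prove a dichotomy. Either regret $\tilde O(T^{4/5})$ is achievable, or $O(T/\log^{1+\eta}T)$ is impossible for every $\eta>0$. In the same setting, a class of tasks has optimal exponent $\sqrt3-1$ (Theorem 2).

## II. PRELIMINARIES

### A. Probabilistic Labeled MDP

Let $\Pi$ be a finite nonempty set of atomic propositions, and let $\Sigma=2^\Pi$. In a probabilistic labeled Markov decision process (MDP), the agent in state $s_t$ chooses an action $a_t$. It then observes $s_{t+1}\sim p_S(s_t,a_t,\cdot)$ and a label $w_t\sim p_L(s_{t+1},\cdot)$ in $\Sigma$. The *trace* is $w=w_0w_1\cdots$. Policies may be randomized and history dependent. There are no resets.

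**Definition 1.** An MDP has *$P$-diameter* at most $D$ if, for all states $s,s'$ and all residues $r$, some policy started in $s$ visits $s'$ at a time congruent to $r$ modulo $P$, within expected time $D$.

For $P=1$ this is the usual diameter. It is finite for every $P$ if the MDP is communicating and its graph is aperiodic, for example if the robot can stay in place.

### B. LTL and Its Automaton

Fix a satisfiable LTL formula $\phi$. Take a finite nondeterministic automaton in which every state has a successor and whose finite runs spell exactly the prefixes of the models of $\phi$. One is obtained from the limit-deterministic automaton used in [1] by removing $\epsilon$-moves and states with empty language, and then forgetting acceptance. Its infinite runs spell the topological closure of the set of models.

Let $P$, the *period*, be a common multiple of the periods of its strongly connected components that contain a cycle. A formula without the next operator admits $P=1$. Indeed, by stutter invariance, every state entered by a transition of the minimal deterministic automaton of prefixes has a self-loop.

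Attach to the automaton a counter for time modulo $P$, called the *phase*, and keep the reachable states $Q$. From now on, a *component* is a strongly connected component of this automaton that contains a cycle. Each state of a component lies on closed paths of all large lengths divisible by $P$. Hence there is an $m$ with the following property.

**(C)** If $q'$ lies in a component and is reachable from $q$, then there are paths from $q$ to $q'$ of every length at least $m$ that agrees with their phases.

Put $\kappa=m|\Pi|$. Let $\mathfrak M$ be the class of MDPs with at most $S$ states, at most $A$ actions and $P$-diameter at most $D$. Implicit constants may depend on the automaton and on $S,A,D$, but not on the MDP or the horizon.

## III. PROBLEM STATEMENT AND CHALLENGE

As in [1], [2], let $\rho(l,l')$ be the number of propositions on which two labels differ. We treat two criteria together through a random horizon $\nu\ge1$ with mean $T$, independent of everything else:

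- *Discounted:* $\Pr(\nu>t)=\gamma^t$, where $\gamma=1-1/T$.
- *Undiscounted:* $\nu=T$.

**Definition 2.** The expected violation of a policy $\pi$ in an MDP $M$ is
$$J_T(\pi,M)=\mathbb E^\pi_M\Big[\inf_{v\models\phi}\sum_{t\ge0}\Pr(\nu>t)\,\rho(w_t,v_t)\Big].$$
Its regret is $\mathrm{Reg}_T(\pi,M)=J_T(\pi,M)-\inf_{\pi'}J_T(\pi',M)$.

By continuity, $v$ may equally range over the labels of infinite runs, which we call *repairs*. Thus the violation depends only on the safety closure of $\phi$, since an obligation without a deadline can be met by arbitrarily late edits. Let $d_n$ be the least value of $\sum_{t<n}\rho(w_t,v_t)$ over all repairs. The sum in Definition 2 is the average over $\nu$ of $\sum_{t<\nu}\rho(w_t,v_t)$, so
$$J_T(\pi,M)\ge\mathbb E\,d_\nu. \tag{1}$$

Definition 2 differs from the cost in [1], which weights edits by label probabilities and requires the agent to choose the repair online. We use the distance of the trace itself, which depends neither on the automaton nor on the agent's guesses.

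**Example 1.** Let $\phi=\Box a\vee\Box\neg a$. The traces $\emptyset\{a\}^\omega$ and $\emptyset^\omega$ have violation at most 1. An online repair must fix its first letter before it can tell them apart, and so pays at least $T-1$ on one of them.

**Problem 1.** For each $\phi$, determine the growth in $T$ of
$$\mathrm{Reg}^*_T=\inf_\pi\ \sup_{M\in\mathfrak M}\mathrm{Reg}_T(\pi,M).$$
The learner $\pi$ knows $\phi$, $T$, $D$ and the state and action sets, but not $p_S$ or $p_L$.

## IV. AUTOMATON ANALYSIS

### A. Modes and Itineraries

For a component $C$, let $X_C\subseteq\Sigma^\omega$ be the closed set of labels of infinite paths in $C$ that start in phase 0. Let $\sigma$ delete the first letter of a word. Then $\sigma^rX_C$ is the corresponding set for phase $r$, and $\sigma^PX_C=X_C$. Hence $\sigma$ permutes the finite family $\mathcal Z=\{\sigma^rX_C\}_{r,C}$, and both $\sigma$ and its inverse on $\mathcal Z$ preserve inclusion.

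**Definition 3.** A *pattern* is an inclusion-maximal member of $\mathcal Z$. A *mode* is a $\sigma$-orbit of patterns, and $K$ is the number of modes. A word $Y_1\cdots Y_k$ of patterns is an *itinerary* if there are components $C_1,\dots,C_k$ with $X_{C_j}=Y_j$, each equal to or reachable from the previous one. The set of itineraries is denoted by $W$.

The set $W$ is closed under subsequences. Every mode has at most $P$ patterns, at least one of which has the form $X_C$. When $P=1$, modes and patterns coincide.

### B. Properties of Repairs

For $Z\in\mathcal Z$ and a finite word $u$, let $f_Z(u)=\min_{v\in Z}\sum_{t<|u|}\rho(u_t,v_t)$. For the trace $w$, write
$$f_Z[a,b)=f_{\sigma^aZ}(w_a\cdots w_{b-1})=\min_{v\in Z}\sum_{a\le t<b}\rho(w_t,v_t).$$

**Lemma 1.** (a) For all finite words $u,u'$,
$$0\le f_Z(uu')-f_Z(u)-f_{\sigma^{|u|}Z}(u')\le\kappa. \tag{2}$$

(b) Let $Y_1\cdots Y_k\in W$. Let $a_1<\dots<a_k$ be times at least $m$ apart, and put $a_{k+1}=\infty$. Every trace has a repair whose cost on $[a_j,b)$ is at most $f_{Y_j}[a_j,b)+3\kappa$, for all $j$ and all finite $b\in[a_j,a_{j+1}]$.

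*Proof.* (a) The first inequality follows by cutting an optimal path. For the second, follow an optimal path for $u$ and use (C) to join an optimal path for $u'$ after $m$ more steps.

(b) Let $v\in Z$ be optimal on $[0,n)$, and let $a\le b\le n$. By (2), its total cost is at most $f_Z[0,a)+f_Z[a,b)+f_Z[b,n)+2\kappa$. It pays at least the first and third terms outside $[a,b)$, so it pays at most $f_Z[a,b)+2\kappa$ on $[a,b)$. By compactness, a single $v\in Z$ has this property on all intervals.

Choose such a path in each $C_j$. Use (C) to reach the first path at time $a_1+m$, and to move from path $j-1$ to path $j$ during $[a_j,a_j+m)$. ∎

### C. The Exponent of a Task

A *sweep* is a word that contains exactly one pattern of each mode.

**Definition 4.** The *tournament* from a word $u$ is the following game. In each of $K$ turns, the learner appends a pattern of a mode that it has not yet named. The first mode named becomes the *champion*. After each later turn, an opponent decides whether the new mode replaces the champion. Finally, the learner appends a pattern of the champion. The learner wins if the whole word, including $u$, is in $W$.

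For $K\ge2$, the *depth* $\ell$ is the largest $j\ge1$ such that the learner can force a win from some concatenation of $j-1$ sweeps. If there is no such $j$, then $\ell=0$.

Every sweep forces a change of component, so $\ell\le|Q|$. Define
$$\alpha(\phi)=\begin{cases}0&\text{if }\Sigma^\omega\in\mathcal Z,\\ 1/2&\text{if }\Sigma^\omega\notin\mathcal Z\text{ and }K=1,\\ \dfrac{2^{\ell+1}}{2^{\ell+2}-1}&\text{if }K\ge2.\end{cases}$$
The cases are disjoint, since $\Sigma^\omega\in\mathcal Z$ implies $K=1$. Computing $\alpha(\phi)$ takes finitely many inclusion tests between automata and the solution of finitely many finite games.

## V. LEARNING-BASED CONTROL SYNTHESIS

### A. Tracking One Mode

**Lemma 2.** There are a constant $c$ and learning policies $\mathrm{Track}(Z,H)$ with the following property. For every $M\in\mathfrak M$ there are numbers $g_Z\in[0,|\Pi|]$ with $g_{\sigma Z}=g_Z$, and with $g_Z\ge g_{Z'}$ whenever $Z\subseteq Z'$. Given $Z\in\mathcal Z$, $H\ge2$ and any history up to a time $a$, each of the following holds with probability at least $1-H^{-5}$.

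(a) Under any given policy, $f_Z[a,a+n)\ge ng_Z-c\sqrt{n\log H}$ for all $n\le H$.

(b) Under $\mathrm{Track}(Z,H)$ started at time $a$, $f_Z[a,a+n)\le ng_Z+c\sqrt{n\log H}$ for all $n\le H$.

*Proof.* See Appendix A. ∎

Write $g_i$ for the common value on mode $i$. Let $g^*=\min_ig_i=\min_Zg_Z$, and call $g_i-g^*$ the *gap* of $i$.

A run of length $n$ consists of at most $|Q|$ stays in components and at most $|Q|$ other steps. Apply (a) with $H=n+1$ to every component and starting time. A union bound gives $\mathbb E d_n\ge ng^*-O(\sqrt{n\log(n+1)})$. By (1), Cauchy–Schwarz and Jensen's inequality,
$$\inf_\pi J_T(\pi,M)\ge Tg^*-O(\sqrt{T\log T}). \tag{3}$$

### B. Known Horizon

Suppose that $K\ge2$, and put
$$R=T^{\alpha(\phi)},\quad H=\lceil T^2\rceil,\quad t_j=\lceil R^{2-2^{-j}}\rceil,\quad \varepsilon_j=c\sqrt{(\log H)/t_j}.$$
To *probe* a pattern $Y$ in round $j$ means to run $\mathrm{Track}(Y,H)$ for $t_j$ steps. The value of $f_Y$ on those steps, divided by $t_j$, is the *estimate* for the mode of $Y$. If $\ell\ge1$, fix $\ell-1$ sweeps and a winning tournament strategy from their concatenation.

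**Algorithm 1.** Initially all modes are active. After each round $j<\ell$, deactivate the modes whose estimates exceed the smallest estimate of that round by more than $2\varepsilon_j$.

1. In round 0, probe one pattern of every mode.
2. In rounds $j=1,\dots,\ell-1$, go through the $j$th sweep and probe the patterns of active modes.
3. If $\ell\ge1$, follow the tournament strategy in round $\ell$. Probe each named pattern whose mode is active, and give inactive modes the estimate $+\infty$. Replace the champion exactly when the new estimate is smaller than the champion's.
4. Run $\mathrm{Track}(Y,H)$ on the final pattern $Y$ of the strategy. If $\ell=0$, use a pattern $X_C$ of the mode with the smallest estimate.

**Theorem 1.** Let $\phi$ be a satisfiable LTL formula, and use either criterion of Section III. If $\alpha(\phi)=0$, then $\mathrm{Reg}^*_T=O(1)$. Otherwise,
$$\mathrm{Reg}^*_T=O\big(T^{\alpha(\phi)}\sqrt{\log T}\big),$$
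and, provided that $S,A,D$ exceed constants determined by the automaton,
$$\mathrm{Reg}^*_T=\Omega\big(T^{\alpha(\phi)}\big).$$

*Proof.* The lower bound is proved in Appendix B.

If $\Sigma^\omega\in\mathcal Z$, Lemma 1(b) bounds the violation of every trace by $3\kappa$. If $K=1$, perform only step 4, with any pattern $X_C$. The calculation below then applies without probes or gaps and gives $O(\sqrt{T\log T})$.

Let $K\ge2$. With probability $1-O(H^{-5})$, both parts of Lemma 2 hold for every call to Track. On this event, estimates in round $j$ have error at most $\varepsilon_j$. A best mode therefore stays active, every mode probed in round $j\ge1$ has gap at most $4\varepsilon_{j-1}$, and the final mode has gap at most $2\varepsilon_\ell$.

The patterns executed after round 0 form an itinerary, because $W$ is closed under subsequences. Apply Lemma 1(b) to it, and charge $|\Pi|$ for each step of round 0. This gives one repair whose cost on $[0,n)$, for every $n\le H$, is at most
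$$ng^*+|\Pi|Kt_0+K\sum_{j=1}^{\ell}t_j(4\varepsilon_{j-1}+\varepsilon_j)+2n\varepsilon_\ell+c\sqrt{n\log H}+O(1).$$
The grid satisfies $t_j/\sqrt{t_{j-1}}=O(R)$ and $T/\sqrt{t_\ell}\le R$. Average over $n=\nu$. The failure event and the event $\nu>H$ contribute $O(1)$, so $J_T\le Tg^*+O(R\sqrt{\log T})$. Subtracting (3) completes the upper bound. ∎

**Remark 1.** Two automata for $\phi$ can be given a common period, so Theorem 1 shows that $\alpha(\phi)$ does not depend on the automaton. The proof applies unchanged to every nonempty $\omega$-regular language.

### C. Unknown Horizon

We now ask for one policy that does well for all $T$. The usual doubling trick does not apply, because restarting the learner does not restart the task. For a policy $\pi$ that does not depend on $T$, call $\sup_{M\in\mathfrak M}\mathrm{Reg}_T(\pi,M)$ its *anytime regret*.

**Theorem 2.** Let $P=1$, use the undiscounted criterion, and let $S,A,D$ be as large as in Theorem 1.

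(a) If every two modes occur in a common itinerary, some policy has anytime regret $O(T^{4/5}\sqrt{\log T})$. Otherwise, no policy has anytime regret $O(T/\log^{1+\eta}T)$ for any $\eta>0$.

(b) If $ij\in W$ for all modes $i,j$, some policy has anytime regret $O(T^{\sqrt3-1}\sqrt{\log T})$. If three distinct modes occur in no common itinerary, no policy has anytime regret $O(T^\beta)$ with $\beta<\sqrt3-1$.

*Proof.* The lower bounds are proved in Appendix C.

Let $\beta=4/5$ in (a) and $\beta=\sqrt3-1$ in (b). For a large integer $n_0$, put $n_k=\lceil n_0^{\beta^{-k}}\rceil$ for $k\ge-1$. Act arbitrarily before time $n_0$. Epoch $k\ge0$ is the interval $[n_k,n_{k+1})$, and it uses $H=n_{k+1}$. It begins by probing every mode for $n_{k-1}$ steps. With high probability, the estimates have error at most $\varepsilon_k=c\sqrt{(\log n_{k+1})/n_{k-1}}$. The rest of the epoch tracks a mode $i_k$.

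Let $T$ lie in epoch $k$, with $k$ large. Since $5\beta^3>1$, the bounds of Lemma 2 hold for all calls in epochs $k-3,\dots,k$ with probability $1-O(1/T)$. We will choose the modes so that, on this event,
$$i_{k-1}i_k\in W,\qquad g_{i_j}-g^*=O\big(n_{j+1}^{\beta-1}\sqrt{\log n_{j+1}}\big)\quad(j=k-1,k). \tag{4}$$
Apply Lemma 1(b) to $i_{k-1}i_k$. Charge in full the first $n_{k-1}$ steps and the probes of the last two epochs, which together number $O(T^\beta)$. By (4), the gaps contribute $O(T^\beta\sqrt{\log T})$. Thus $d_T\le Tg^*+O(T^\beta\sqrt{\log T})$, and (3) gives the regret bound.

For (b), let $i_k$ have the smallest estimate. Its gap is at most $2\varepsilon_k=O(n_{k+1}^{-\beta^2/2}\sqrt{\log n_{k+1}})$. Since $\beta^2/2=1-\beta$, (4) holds.

For (a), draw an arc $i\to j$ when $ij\in W$. All loops are present and every two modes are joined in some direction. Hence every nonempty set of modes has a *king*, which reaches every member in two steps within the set [17]. For even $k$:

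- Let $I_k$ contain the modes whose estimates are within $3\varepsilon_k$ of the smallest.
- Let $i_{k+1}$ be a king of $I_k$.
- Choose $i_k\in I_{k-2}$ with $i_{k-1}\to i_k\to i_{k+1}$ if possible, and arbitrarily otherwise.

When the estimates are accurate, $I_k$ contains all modes of gap at most $\varepsilon_k$ and only modes of gap at most $5\varepsilon_k$. Thus $I_k\subseteq I_{k-2}$ for large $k$, and the required $i_k$ exists. For either parity of $j$, the gap of $i_j$ is then $O(n_{j+1}^{-\beta^4/2}\sqrt{\log n_{j+1}})$. Since $\beta^4/2>1-\beta$, (4) holds. ∎

## VI. CASE STUDIES

All the following tasks have automata of period one.

**Case 1: Surveillance.** The first task in [1] asks for infinitely many visits to three bases while avoiding obstacles. Its closure is $\Box\neg\mathtt{Obs}$. There is one mode, so $\alpha=1/2$.

**Case 2: One irreversible change.** The formula $a\,\mathcal U\,\Box b$ has the modes $1=\Box a$ and $2=\Box b$, with $W=1^*2^*$. The learner must name 1 and then 2, and the opponent wins by keeping 1 as champion. Hence $\alpha=2/3$.

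**Case 3: A limited number of changes.** Let
$$\psi_0=\Box a\vee\Box\neg a,\qquad \psi_{k+1}=(a\,\mathcal U\,\psi_k)\vee(\neg a\,\mathcal U\,\psi_k).$$
The formula $\psi_k$ says that $a$ changes value at most $k$ times. It has two modes, and $W$ consists of the words with at most $k$ changes. Each sweep needs one change, and the opponent can force two in the tournament. These suffice if every round starts with the last mode of the previous round. For $k\ge1$, therefore, $\ell=k-1$ and
$$\alpha(\psi_k)=\frac{2^k}{2^{k+1}-1}.$$
Together with Case 1 and $\phi=\mathrm{True}$, this realizes every exponent in Theorem 1.

**Case 4: Unknown horizon.** Let $\chi=\bigvee_{i,j\in\{1,2,3\}}a_i\,\mathcal U\,\Box a_j$. It has three modes and permits one change. Both $\chi$ and $\psi_0$ have exponent $2/3$ when the horizon is known. When it is unknown, Theorem 2 gives the optimal exponent $\sqrt3-1$ for $\chi$, while no exponent below 1 is possible for $\psi_0$.

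## VII. CONCLUSIONS

For MDPs of bounded size and $P$-diameter, the regret exponent of a soft LTL task is determined by the orders in which its modes can be visited. With a known horizon, the classification covers every satisfiable formula. With an unknown horizon and period one, we have identified when an exponent below 1 is possible and shown that the optimal exponent can be irrational.

The exact unknown-horizon exponent of a general task remains open, as does the optimal dependence on $S,A,D$. The learner here is model-based, and its running time has not been optimized.

## APPENDIX A: PROOF OF LEMMA 2

We allow arbitrary joint laws of the next label and state, and compact action sets on which these laws depend continuously. Assume $P$-diameter at most $D$.

**Values.** Let $V_n(s,Z)$ be the least expectation of $f_Z(w_0\cdots w_{n-1})$ from state $s$. One can travel to $s'$, arriving at a time congruent to $r$, and then act optimally for $n$ steps. Since $f_Z$ does not decrease when a word is extended, (2) gives
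$$V_n(s,Z)\le V_n(s',\sigma^rZ)+|\Pi|D+\kappa.$$
Let $V_n^-$ and $V_n^+$ be the minimum and maximum of $V_n$ over all states and all shifts of $Z$. They differ by at most $|\Pi|D+\kappa$. By (2), $V_n^-$ is superadditive and $V_n^++\kappa$ is subadditive. Fekete's lemma gives a common limit $g_Z=\lim V_n^\pm/n$ with $V_n^-\le ng_Z\le V_n^++\kappa$. Therefore
$$|V_n(s,Z)-ng_Z|\le|\Pi|D+2\kappa.$$
Shift invariance and monotonicity of $g_Z$ follow from its definition.

For $|u|\le H$, let $\Phi(u,s)$ be the least expectation of $f_Z(uu')$, where $u'$ consists of $H-|u|$ labels generated from $s$. By (2),
$$|\Phi(u,s)-f_Z(u)-(H-|u|)g_Z|\le h:=|\Pi|D+3\kappa. \tag{5}$$
In particular, $|\Phi(ul,s')-\Phi(u,s)|\le h':=2h+|\Pi|$ for all labels $l$ and states $s'$.

**Part (a).** Replacing $Z$ by $\sigma^aZ$, we may take $a=0$. By the Bellman equation, $\Phi$ is a submartingale under every policy. Azuma's inequality, a union bound over $n\le H$ and (5) give the claim.

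**Part (b).** Track works in episodes, as in [12]. At the start of an episode, let $N(s,a)$ be the number of samples of $(s,a)$ collected in this call, or 1 if there are none. The episode ends when some pair has been used $N(s,a)$ more times.

Around the empirical law of the next label and state, take the closed $\ell_1$-ball of radius $c_1\sqrt{(\log H)/N(s,a)}$. For unsampled pairs, take the whole simplex. The empirical law of $k$ samples on $d$ points has $\ell_1$-error at least $\epsilon$ with probability at most $2^de^{-k\epsilon^2/2}$ [18]. For large $c_1$, all balls therefore contain the true laws throughout the call with probability at least $1-H^{-5}/2$.

Form the extended MDP in which the agent chooses both an action and a law in its ball. Track follows the optimal $H$-step policy of this MDP for the current shift of $Z$, with $u$ the word read since the episode began.

While the balls contain the true laws, the extended MDP can simulate $M$. Its $P$-diameter is then at most $D$, and its limit value is at most $g_Z$. So its function $\Phi$ satisfies (5) with that limit value. The increment of $\Phi$ has mean zero under the chosen law. Under the true law, its mean is at most $2h'c_1\sqrt{(\log H)/N(s_t,a_t)}$.

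By (5), the value of $f_Z$ on the first $k$ steps of an episode is at most $kg_Z+2h$ plus the sum of these increments. Suppose that $E_n$ episodes begin in the first $n$ steps. Joining them by (2) gives
$$f_Z[0,n)\le ng_Z+(2h+\kappa)E_n+2h'c_1\sqrt{\log H}\sum_{t<n}N(s_t,a_t)^{-1/2}+\xi_n.$$
Here $\xi$ is a martingale with increments bounded by $2h'$, stopped if a ball ever fails.

Each completed episode doubles a count or samples a new pair. Hence $E_n\le\min\{n,O(\log H)\}=O(\sqrt{n\log H})$. At the $k$th use of a pair we have $N\ge k/2$, so the sum is $O(\sqrt{SAn})$. Azuma's inequality bounds $\xi_n$ by $O(\sqrt{n\log H})$ for all $n\le H$, with probability at least $1-H^{-5}/2$. ∎

## APPENDIX B: PROOF OF THE LOWER BOUND IN THEOREM 1

Assume that $\Sigma^\omega\notin\mathcal Z$. For each mode $i$, fix a pattern $X_i=X_{C_i}$.

### 1) Construction of the MDPs

Every $Z\in\mathcal Z$ is closed and proper, so some word of length divisible by $P$ has $f_Z\ge1$. Concatenate copies of these words. By (2), we obtain a word $z$ of length divisible by $P$ with $f_Z(z)\ge2\kappa+4$ for all $Z$. Put
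$$B=|z||\Pi|,\qquad\Lambda=B+2\kappa+5.$$

If $Z\ne X_i$, then $X_i\not\subseteq Z$ by maximality. So some path in $C_i$ from phase 0 to phase 0 has a label with $f_Z\ge1$. Use (C) to build a closed path in $C_i$, starting in phase 0, that contains after its first $|z|$ steps $\Lambda$ disjoint copies of such a path for every $Z\neq X_i$. Pad these closed paths to a common large length $L$ divisible by $P$.

Let $x_i$ be the label of the $i$th closed path. Let $y_i$ be $x_i$ with its first $|z|$ letters replaced by $z$. Let $x_0$ be $z^\Lambda$, padded to length $L+1$. Then:

- $x_i^\omega\in X_i$ and $2\kappa+4\le f_{X_i}(y_i)\le B$;
- $f_Z(x_i),f_Z(y_i)\ge\Lambda$ for every $Z\ne X_i$;
- $f_Z(x_0)\ge\Lambda$ for every $Z$.

For concatenations $u,u'$ of copies of $x_i$ and $y_i$, (2) gives
$$4\le f_{X_i}(uy_iu')-f_{X_i}(ux_iu')\le B. \tag{6}$$

Consider $k$ independent blocks, each equal to $y_i$ with probability $p$ and to $x_i$ otherwise. By (2) and Fekete's lemma, there is a number $\lambda_i(p)$ with
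$$k\lambda_i(p)-\kappa\le\mathbb Ef_{X_i}(k\text{ blocks})\le k\lambda_i(p). \tag{7}$$
We have $\lambda_i(0)=0$. Monotone coupling and (6) give $4(p'-p)\le\lambda_i(p')-\lambda_i(p)\le B(p'-p)$ for $p\le p'$. So every $\theta_i\in[1/2,2]$ equals $\lambda_i(p_i)$ for a unique $p_i\in[1/(2B),1/2]$, and $p_i$ is Lipschitz in $\theta_i$.

For $\theta\in[1/2,2]^K$, the MDP $M_\theta$ has a deterministic path of states spelling each of the words $x_0,x_i,y_i$. It starts at the end of the path for $x_0$. At the end of any path, the agent chooses one of the following:

- *Arm $i$* enters the path for $y_i$ with probability $p_i$, and the path for $x_i$ otherwise.
- The *shift action* enters the path for $x_0$.

Elsewhere actions have no effect. A traversal of a path is a *block*. The shift action advances the phase by one, so the sizes and $P$-diameters of these MDPs are bounded independently of $\theta$.

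### 2) A Lower Bound on the Violation

An arm-$i$ block starting at time $t$ has *type* $\sigma^{-t}X_i$, which is a pattern of mode $i$. Among the first $k$ blocks, let $N_i$ count the pulls of arm $i$ and $N_0$ the shift blocks. With $\theta^*=\min_i\theta_i$, put
$$G_k=N_0+\sum_{i\ge1}(\theta_i-\theta^*)N_i.$$
Let $U_k$ be the least number of arm blocks whose deletion leaves a sequence of types in $W$. The quantity $\mathcal L_k=G_k+U_k$ is nonnegative and nondecreasing in $k$. Let $k(n)$ be the number of blocks completed by time $n$.

**Lemma 3.** Every policy satisfies $\mathrm{Reg}_T(\pi,M_\theta)\ge\mathbb E\,\mathcal L_{k(\nu)}-O(1)$, uniformly in $\theta$.

*Proof.* Fix $n$ and a run attaining $d_n$, and consider the completed blocks. Call a block *clean* if the run stays in one component $C$ throughout it. At most $|Q|$ blocks are not clean. Call a clean arm block *matched* if its type is $X_C$, and let $e$ count the other clean arm blocks.

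The types of the matched blocks form an itinerary, so $U_{k(n)}\le e+|Q|$. Every clean block that is not matched, including every clean shift block, costs the run at least $\Lambda$. If the run pays $d'$ on the matched blocks, then
$$d_n\ge d'+\Lambda(e+N_0-|Q|).$$

Let $F_i$ be $f_{X_i}$ of the concatenation of all arm-$i$ blocks. Cut the arm blocks into pieces, namely maximal groups of consecutive matched blocks and single remaining blocks. Each group lies in one component and belongs to one arm. There are at most $2e+N_0+2|Q|+1$ pieces, so (2) gives
$$\sum_iF_i\le d'+B(e+|Q|)+\kappa(2e+N_0+2|Q|+1).$$
By the choice of $\Lambda$,
$$d_n\ge\sum_iF_i+U_{k(n)}+5N_0-O(1). \tag{8}$$

Draw the outcomes of each arm in advance as an independent sequence, its *stack*. Given all other randomness, $N_i\le n$ is a stopping time for stack $i$. Split the first $n$ entries of that stack at $N_i$. Then (2) and (7) give
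$$n\theta_i-\kappa\le\mathbb EF_i+(n-\mathbb EN_i)\theta_i+\kappa,$$
that is, $\mathbb EF_i\ge\theta_i\mathbb EN_i-2\kappa$. Counting time steps gives $n\theta^*/L\le\theta^*\sum_{i\ge1}N_i+4N_0+2$. Substituting both in (8),
$$\mathbb Ed_n\ge n\theta^*/L+\mathbb E\mathcal L_{k(n)}-O(1).$$

On the other hand, always pulling a best arm has $J_T\le T\theta^*/L+O(1)$, by Lemma 1(b) and (7). The claim now follows from (1). ∎

Both criteria have $\Pr(\nu\ge T/2)\ge1/2$. Consequently,
$$\mathrm{Reg}_T(\pi,M_\theta)\ge\tfrac12\mathbb E\mathcal L_k-O(1)\qquad\text{if }k(L+1)\le T/2. \tag{9}$$

We also need a standard change of measure. Let $\mu,\mu'$ be product laws on the stacks with parameters in $[1/(2B),1/2]$. Suppose that they differ in $O(n)$ entries, and by $O(n^{-1/2})$ in each. Then
$$\mathbb E_{\mu'}(d\mu/d\mu')^2=\prod\Big(1+\frac{(p-p')^2}{p'(1-p')}\Big)=O(1).$$
By Cauchy–Schwarz, every event $E$, which may also depend on the learner's random seed, satisfies
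$$\mu'(E)=\Omega(\mu(E)^2). \tag{10}$$
Only the entries on which $E$ depends need to be counted.

### 3) One Mode

Let $k=\lfloor T/(2L+2)\rfloor$ and $\Delta=k^{-1/2}$, and choose $p$ with $\lambda_1(p)=1$. Give the single mode two arms, with parameters $p$ and $p+\Delta$ in some order. Inequality (8) holds with $\sum_iF_i$ replaced by $F$, the value of $f_{X_1}$ on all arm blocks in order.

Generate the $r$th arm block from a uniform variable $\zeta_r$, taking $y_1$ when $\zeta_r$ is below the arm's parameter. Compare $F$ with the value obtained by using $p$ throughout. By (6), each pull of the worse arm with $p\le\zeta_r<p+\Delta$ adds at least 4. The proof of Lemma 3 therefore gives (9) with $\mathcal L_k$ replaced by $N_0+4\Delta N_{\rm worse}$.

When both parameters equal $p$, one of the arms is pulled at most $k/2$ times in the first $k$ blocks with probability at least $1/2$. Raise the parameter of the other arm. By (10), the event still has probability $\Omega(1)$, and on it $N_0+4\Delta N_{\rm worse}\ge\Delta k/2$. The regret is $\Omega(\sqrt T)$.

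### 4) Several Modes

Let $\tau_j=\lceil R^{2-2^{-j}}\rceil$ for $0\le j\le\ell+1$, and let $\Delta_j=\tau_{j-1}^{-1/2}$ for $j\ge1$. Choose $R=\Theta(T^{\alpha(\phi)})$ so that $k=2\tau_{\ell+1}$ satisfies the condition in (9). Then $\Delta_j\tau_j=\Theta(R)$ and $\tau_{j-1}=o(\tau_j)$. It suffices to find $\theta$ with $\mathbb E\mathcal L_k=\Omega(R)$.

**The record.** For $1\le j\le\ell+1$, stage $j$ consists of blocks $\tau_{j-1}+1,\dots,\tau_j$. Keep a counter of pulls for each arm, starting from zero in each stage. An arm not yet tested in the stage is *tested* when its counter reaches $\tau_{j-1}$. At that moment, append to a word, the *record*, the most frequent type among those pulls, and reset all counters. A stage is *complete* if all arms are tested in it.

The construction has two properties:

- The letters of the record come from disjoint, successive time intervals. Each occurs as a type at least $R/P$ times in its interval.
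- Up to its test in stage $j$, or to the end of the stage if it is not tested, an arm has been pulled at most $(K+1)\tau_{j-1}$ times in total.

**An adaptive environment.** Start with every $\theta_i=1$. If the first $\ell$ stages are complete, the record is a concatenation of $\ell$ sweeps. By the definition of depth, the opponent has a winning strategy in the tournament from this word.

Treat the letters recorded in stage $\ell+1$ as the learner's moves against this strategy. If the $r$th tested arm becomes champion, assign it the value $\theta_i=1-r\Delta_{\ell+1}$. Otherwise leave its value at 1. The assigned value is used only for entries of its stack beyond the first $(K+1)\tau_\ell$. None of those entries has been read yet, so the process is well defined. There are two cases.

*Some stage is incomplete.* Stop at the end of the first such stage $j$. Assign the value $1-(K+1)\Delta_j$ to its first untested arm. This arm is better than every other by at least $\Delta_j$. For the resulting vector $\theta$,
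$$G_k\ge\Delta_j\big(\tau_j-(K+1)\tau_{j-1}\big)=\Omega(R).$$

*All stages are complete.* Put $j=\ell+1$ and stop at the end of that stage. The final champion is better than every other arm by at least $\Delta_j$. Consider any continuation by $\tau_j$ blocks. If the champion is pulled in fewer than half of them, then $G_k\ge\Delta_j\tau_j/2=\Omega(R)$.

Otherwise one of its types occurs there at least $\tau_j/(2P)\ge R/P$ times. Appending this type to the record gives a word outside $W$, because the opponent's strategy wins. That word remains a subsequence after any deletion of fewer than $R/P$ blocks. Hence $U_k\ge R/P$.

**Passing to a fixed MDP.** The number of possible outcomes $(j,\theta)$ is bounded independently of $T$. So some outcome has probability $\Omega(1)$ in the adaptive environment. Let $E$ be the set of histories that produce it.

Let $\mu$ be the product law in which the first $(K+1)\tau_{j-1}$ entries of each stack use the value 1 and all later entries use $\theta$. On every history in $E$, each entry read has the same law under $\mu$ as in the adaptive environment. Thus $\mu(E)=\Omega(1)$.

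The law of $M_\theta$ differs from $\mu$ in $O(\tau_{j-1})$ entries, by $O(\Delta_j)$ in each. By (10), $E$ has probability $\Omega(1)$ in $M_\theta$. Since $\mathcal L_k=\Omega(R)$ on $E$, inequality (9) completes the proof. ∎

## APPENDIX C: PROOF OF THE LOWER BOUNDS IN THEOREM 2

Use the MDPs of Appendix B with only the two or three arms in question. Since $P=1$, omit the shift action and its path, and start at the end of any remaining path. Lemma 3 gives $\mathbb E_\theta\mathcal L_n\le\mathrm{Reg}_{nL}(\pi,M_\theta)+O(1)$. No itinerary contains all the chosen modes, so
$$U_n\ge\min_iN_i(n), \tag{11}$$
where $N_i(n)$ counts pulls in the first $n$ blocks.

**Part (a).** Suppose that $\mathbb E_\theta\mathcal L_n=O(n/\log^{1+\eta}n)$ uniformly in $\theta$, and fix a large $k_0$. Under $\theta=(1,1)$, one arm, say arm 1, has $N_1(2^{k_0})\ge2^{k_0-1}$ with probability at least $1/2$. Lower $\theta_2$ by $\Delta=2^{-k_0/2}$. By (10), this event retains probability at least some $c_2>0$ independent of $k_0$.

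By (11) and Markov's inequality, the probability that $\min_iN_i(2^k)\ge2^k/8$ for some $k\ge k_0$ is $O(\sum_{k\ge k_0}k^{-1-\eta})$. This is less than $c_2/2$ for large $k_0$.

Outside that event, $N_1(2^k)\ge2^{k-1}$ forces $N_2(2^{k+1})<2^{k+1}/8$, and hence $N_1(2^{k+1})\ge2^k$. By induction, with probability at least $c_2/2$ we have $G_{2^k}\ge\Delta2^{k-1}$ for all $k\ge k_0$. The regret in this fixed MDP is linear, a contradiction.

**Part (b).** Suppose that $\mathbb E_\theta\mathcal L_n=O(n^\beta)$ uniformly in $\theta$, where $0<\beta<\sqrt3-1$. Choose $b\in(\beta,\sqrt3-1)$, so that $1/b-b/2>1$. For a large $n_0$, let $\Gamma_\theta$ be the event that $\mathcal L_n\le n^b$ for all $n\ge n_0$. Markov's inequality at powers of two and the monotonicity of $\mathcal L_n$ give
$$\Pr\nolimits_\theta(\Gamma_\theta^c)=O(n_0^{\beta-b}). \tag{12}$$

We first force a change of the most-pulled arm. Under $(1,1,1)$, some arm, say arm 1, is a most-pulled arm after $n_0$ blocks with probability at least $1/3$. Let $\theta=(1+n_0^{-1/2},1,1)$. By (10) and (12), this event and $\Gamma_\theta$ occur together with probability $\Omega(1)$ in $M_\theta$.

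When they do, $N_1(n_0^3)\le n_0^{3b+1/2}<n_0^3/3$. So after some number $t\in[n_0,n_0^3]$ of blocks, arm 1 is tied with another arm for the most pulls. Let $n$ be the least power of two that is at least $t$. Both arms have at least $n/6$ pulls after $n$ blocks. By (11), the remaining arm $j\in\{2,3\}$ has at most $n^b$.

There are $O(\log n_0)$ possible pairs $(n,j)$. Hence, for one fixed pair, the event
$$E=\{N_j(n)\le n^b,\ \text{and }N_i(n)\ge n/6\text{ for }i\ne j\}$$
has probability $\Omega(1/\log n_0)$ in $M_\theta$.

Now obtain $\theta'$ by lowering $\theta_j$ by $n^{-b/2}$. The event $E$ depends on stack $j$ only through its first $\lfloor n^b\rfloor$ entries. By (10), it has probability $\Omega(1/\log^2n_0)$ in $M_{\theta'}$. By (12), $E\cap\Gamma_{\theta'}$ is nonempty for large $n_0$.

On this intersection, take $n'=\lfloor(n/7)^{1/b}\rfloor\ge n$. Then $\mathcal L_{n'}\le n/7$. The other two arms already have at least $n/6$ pulls each, so (11) gives $N_j(n')\le n/7\le n'/2$. But arm $j$ is best by a margin of at least $n^{-b/2}$, and therefore
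$$\mathcal L_{n'}\ge n^{-b/2}\,n'/2=\Omega(n^{1/b-b/2}).$$
For large $n_0$ this exceeds $n/7$, a contradiction. ∎
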